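# Limits of Exact Influence Computation in Continuous Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a directed network with $N$ nodes and exponential transmission times, influence can be evaluated exactly with a Markov chain on at most $2^N$ states. We show that this size is essentially necessary, even if one only wants to know which of two nodes is the better source at each time horizon. We construct networks in which the most influential node changes $2^{N-O(\sqrt N)}$ times as the horizon grows, against an upper bound of $N^22^N$. The winner can also be made to follow any Boolean circuit applied to the binary digits of the horizon, in a network of size linear in the circuit. Consequently, ranking two sources at all horizons can require $2^{N-O(\sqrt N)}$ states with acyclic chains, and $2^{\Omega(N)}$ states with arbitrary chains. These bounds are unconditional. They use rates of very different magnitudes, and the differences in influence are tiny. For equal rates, we show that high-precision evaluation at treewidth $O(w)$ is as hard as binary constraint satisfaction at treewidth $w$.

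## 1. Introduction

Influence maximization asks for the source nodes from which a diffusion process reaches the most nodes on average (Kempe et al., 2003). When only the nodes reached before a time horizon $T$ count, the answer depends on $T$. A node with a few fast edges may be best early on, and a node with many slow edges may overtake it later.

Gomez-Rodriguez & Schölkopf (2012) studied this problem for exponential transmission times with a separate rate on each edge. Their algorithm, InfluMax, evaluates influence exactly, through matrix exponentials of the acyclic Markov chains of Kulkarni (1986). They noted that these chains can be exponentially large.

An optimizer only needs to compare candidates, so one might hope that a much smaller chain would suffice. This hope is natural because the network has fewer than $N^2$ parameters, and all its influence curves are monotone and bounded.

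We show that it fails already when a single source is selected. Two nodes can exchange first place $2^{N-O(\sqrt N)}$ times (Theorem 4), and the pattern of exchanges can be programmed by a circuit (Theorem 5). Lower bounds on the number of states follow (Theorem 6). We then turn to equal rates. There influence has a short formula, but we show that it is hard to evaluate to high precision when parameterized by treewidth (Theorem 7).

**Related work.** Randomized methods estimate and maximize continuous time influence efficiently to moderate accuracy (Du et al., 2013; Tang et al., 2015). Our results concern exact and high-precision computation and do not limit those methods.

Exact epidemic chains can be lumped along symmetries (Simon et al., 2011) and solved spectrally (Achterberg & Van Mieghem, 2023). The number of states needed to *reproduce* a curve can be bounded from below through the poles of its Laplace transform (O'Cinneide, 1991). Such arguments do not apply to a model that only has to get a sign right. We know of no earlier superpolynomial lower bound for that task, or on the number of changes of the best source.

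Ando (2026) proved that path length distributions are #P-hard for i.i.d. exponential lengths. Ando (2019) gave an $N^{O(w)}$ algorithm for longest paths with standard exponential lengths in acyclic graphs of treewidth $w$. In the independent cascade model, exact influence takes $f(w)N$ arithmetic operations for pathwidth $w$ (Nakamura & Nishino, 2026) and for treewidth $w$ (Požar, 2026). Amarilli et al. (2026) showed that bounded-length reachability under random edge failures is W[1]-hard by pathwidth. Their reduction, like Ando's, starts from counting linear extensions, and that route may also give W[1]-hardness in our setting. Our reduction gives hardness for the whole W-hierarchy and keeps the width linear.

We borrow two ideas. Making exponentially many terms dominate in turn, by placing them on a parabola, is familiar from parametric optimization and algebraic complexity (Carstensen, 1983; Koiran et al., 2015). The intermediate problem in Section 4 is a variant of all-or-nothing flow (Bodlaender et al., 2022a).

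Our contribution is to realize these objects with exponential edges alone. The main tool is a race between a slow path and fast edges. It isolates the event that a whole subset of nodes is infected almost instantly, and it needs only $O(\sqrt N)$ auxiliary nodes.

## 2. Problem formulation

This section fixes the model, defines the two quantities that we bound, and records the standard upper bounds on them.

**Diffusion process.** A network is a directed graph $G=(V,E)$ with $N$ nodes and positive edge rates. Each edge has an independent exponential length with its rate. Given a source set $A$, the infection time $t_v$ is the distance from $A$ to $v$. The influence of $A$ is
$$\sigma(A;T)=\sum_{v\in V}P(t_v\le T).$$
We write $\sigma(a;T)$ when $A=\{a\}$. The infected set is a Markov chain on subsets of $V$. Its generator $Q$ is triangular, and the exit rate of a set is the total rate of the edges leaving it. Treewidth refers to the underlying undirected graph.

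**Linear models.** A *linear model of order $D$* is a function $\psi(T)=x^\top e^{MT}y$, where $M$ is a real $D\times D$ matrix and $x,y\in\mathbb R^D$. It *ranks* nodes $a$ and $b$ if it has the same strict sign as $\sigma(a;T)-\sigma(b;T)$ whenever this difference is nonzero.

Any linear combination of state probabilities of Markov chains with $D$ states in total is such a model. If the chains are acyclic, as in InfluMax, then $M$ has real eigenvalues.

**Lead changes.** A node *leads* at $T$ if it is the unique maximizer of $\sigma(\cdot\,;T)$ over single nodes. A network has at least $c$ *lead changes* if there are $c+1$ increasing horizons, each with a leader, such that consecutive leaders differ.

We use a classical fact (Pólya & Szegő, 1976, Part V). A nonzero sum $\sum_jP_j(T)e^{\lambda_jT}$, with real polynomials $P_j$ and distinct real $\lambda_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros. In particular, a nonzero linear model of order $D$ with real eigenvalues has fewer than $D$ zeros.

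**Theorem 1.** *Any two nodes are ranked by a linear model of order $2^N$ with real eigenvalues. A network has at most $N^22^N$ lead changes, and $O(N^5)$ if all rates are equal.*

*Proof.* The difference of two influence curves is itself a linear model with matrix $Q$. Each lead change forces a zero of one of the differences that do not vanish identically. This gives the first two claims.

Equal rates can be scaled to $1$. A trajectory of the chain then visits at most $N$ states, with exit rates in $\{0,\dots,|E|\}$. Hence the Laplace transform of every state probability is a proper rational function whose denominator divides
$$\prod_{\lambda=0}^{|E|}(s+\lambda)^N. \tag{1}$$
Each nonzero difference therefore has fewer than $N(|E|+1)$ zeros. ∎

## 3. Proposed construction

We first show that the comparison between two sources can follow the sign of a sum with exponentially many terms. We then choose the terms so that the horizon determines which of them dominates.

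**Realizing a sum over subsets.** Identify $X\subseteq[n]$ with its indicator vector $x$. Put $\varepsilon(X)=+1$ if $n\in X$, and $\varepsilon(X)=-1$ otherwise. Given a real linear form $\ell(X)=\sum_{i\in X}\ell_i$ and a real polynomial $q$ of degree at most two in $x$, define
$$\Phi(T)=\sum_{|X|=k}\varepsilon(X)\,e^{\ell(X)-Tq(X)}.$$

**Theorem 2.** *Let $n\ge2$ and $1\le k\le n$. Let $\mathcal T$ be a finite set of positive horizons at which $\Phi\ne0$. There is a network with rational rates and $n+4\lceil\sqrt n\rceil+6$ nodes, among them $a$ and $b$, with the following property. For every $T\in\mathcal T$, node $a$ leads if $\Phi(T)>0$, and node $b$ leads if $\Phi(T)<0$.*

The sources $a$ and $b$ will be symmetric except for the last edge of a very unlikely path. That edge matters only if the path beats some very fast edges. In that case, all nodes on the path are infected almost at time zero. The set $X$ will consist of the nodes of $[n]$ on this path.

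*Proof.* **Step 1: coefficients.** Let $q_{ij}$ be the coefficient of $x_ix_j$ in $q$, for $i<j$. Take $\Gamma>\max q_{ij}$ and put $\gamma_{ij}=\Gamma-q_{ij}>0$. Since $x_i^2=x_i$, and $\sum_{i<j}x_ix_j$ is constant on $k$-sets, there are reals $q_0,h_1,\dots,h_n$ with
$$q(X)=q_0+\sum_ih_ix_i+\sum_{i<j}\gamma_{ij}\,x_j(1-x_i)\qquad\text{for }|X|=k. \tag{2}$$

Let $r=\lceil\sqrt n\rceil$. The $r^2\ge n$ numbers $\lambda_{ij}=1+i+jr$, for $i,j\in[r]$, are distinct. We choose $L>0$ and reals $c_{ij}$ such that, for $d=1,\dots,n$,
$$\sum_{i,j}\frac{c_{ij}}{1+i}\Big(\lambda_{ij}^{-d-2}-(\lambda_{ij}+L)^{-d-2}\Big)=\mathbf 1[d=k]. \tag{3}$$
As $L\to\infty$, the matrix of this system tends to a Vandermonde matrix with rescaled columns, which has rank $n$. So (3) is solvable for large $L$.

**Step 2: the network.** The nodes are the *body* $1,\dots,n$, the *finish nodes* $f^+,f^-$, the *selectors* $u_i^\pm,v_i^\pm$ for $i\in[r]$, and four nodes $a,b,z,o$. The construction has large parameters $\rho,\kappa,\mu$ and a small parameter $\eta$. Below, $\beta$ ranges over $\{+,-\}$.

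The *ordinary edges* are as follows.

| From | To | Rate |
|---|---|---|
| $a$ and $b$ | each finish node | $\mu$ |
| $u_i^\beta$ | each finish node | $i\mu$ |
| $v_j^\beta$ | $f^\beta$ | $jr\mu$ |
| $v_j^\beta$ | $f^{-\beta}$ | $(jr+L)\mu$ |
| $f^\beta$ | $z$ | $\rho$ |
| body node $j$ | body node $i<j$ | $\gamma_{ij}$ |
| body node $i$ | $z$ | $\kappa+h_i$ |

*Instant edges*, of length zero for now, go from $a$ and $b$ to $o$, and from $z$ to all body and finish nodes.

Give level $-2$ to $a$ and $b$, level $-1$ to the $u$'s, level $0$ to the $v$'s, level $i$ to body node $i$, and level $n+1$ to the finish nodes. A *slow edge* that climbs $d$ levels has rate $\eta^d$ times its weight. Edges of weight zero are omitted.

| From | To | Weight |
|---|---|---|
| $a$ | $u_i^+$ | $1$ |
| $b$ | $u_i^-$ | $1$ |
| $u_i^\beta$ | $v_j^{\beta\,\mathrm{sgn}(c_{ij})}$ | $\lvert c_{ij}\rvert$ |
| every $v$-node and every body node $i<j$ | body node $j$ | $\mu e^{\ell_j}$ |
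| body node $n$ | $f^+$ | $1$ |
| body node $i<n$ | $f^-$ | $1$ |

Call the edges in the last two rows *final*. Let $G_0$ be the network without them, and let $\sigma_0$ be its influence function. Exchanging $a$ with $b$ and flipping all superscripts is an automorphism of $G_0$. Therefore
$$\Delta(T):=\sigma(a;T)-\sigma(b;T)=\big[\sigma(a;T)-\sigma_0(a;T)\big]-\big[\sigma(b;T)-\sigma_0(b;T)\big].$$

**Step 3: the limit $\eta\to0$.** Fix $T\in\mathcal T$ and a source $a$ or $b$. Use the same edge lengths in $G$ and $G_0$. The final edges can only affect the body, the finish nodes and $z$. Let $U$ and $U_0$ count the nodes among these that are uninfected at time $T$, in $G$ and $G_0$ respectively. The bracket for this source equals $\mathbb E[U_0-U]$.

If $t_z\le T$, the count is zero. Otherwise the edges leaving $z$ play no role up to time $T$. We may therefore delete those edges and multiply the count by $\mathbf 1[t_z>T]$. We do so in Steps 3–5.

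Call a slow edge *short* if its length is at most $T$. If $U\ne U_0$, some simple path from the source, of length at most $T$, ends in a final edge. This path consists of short slow edges and descending body edges. Its slow edges climb at least $n+3$ levels in total, with equality only if the path never descends.

The probability that the short edges climb more than $n+3$ levels in total is $O(\eta^{n+4})$. Outside this event, $U\ne U_0$ requires the short edges to form exactly one *route*
$$\text{source}\to u_i\to v_j\to(\text{a nonempty set }X\text{ in increasing order})\to f^{\varepsilon(X)}.$$
The source and the sign of $c_{ij}$ determine the superscripts of the selectors. The route has $p=|X|+3$ edges. Thus
$$\lim_{\eta\to0}\frac{\mathbb E[U_0-U]}{\eta^{n+3}}=\sum_{i,j,X}|c_{ij}|\,\mu^{|X|}e^{\ell(X)}\int_{[0,T]^p}\mathbb E_\tau[U_0-U]\,d\tau. \tag{4}$$
Under $\mathbb E_\tau$, the route edges have lengths $\tau_1,\dots,\tau_p$ and all other slow edges are absent.

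**Step 4: the limit $\mu\to\infty$.** Fix a route. Write $f=f^{\varepsilon(X)}$ and $s_l=\tau_1+\dots+\tau_l$. Since ordinary body edges descend, the inner nodes of the route are infected exactly at times $s_1,\dots,s_{p-1}$.

Let $\theta$ be the first arrival at $f$ through an ordinary edge. Then $t_f=\theta$ in $G_0$, and $t_f=\min(\theta,s_p)$ in $G$. For $t\ge s_2$,
$$P(\theta>t)=\exp\!\big(-\mu[\tau_1+(1+i)\tau_2+\lambda(t-s_2)]\big).$$
Here $\lambda=\lambda_{ij}$ if the route's $v$-node has the same superscript as $f$, and $\lambda=\lambda_{ij}+L$ otherwise.

Let $Y\le n+3$ be the expected count when $f$ is regarded as infected and its edge to $z$ is removed. The edges that determine $\theta$ affect the count only through $t_f$. So the expected count given $t_f=t\le T$ is $Ye^{-\rho(T-t)}$. Also $P(\theta>T)\le e^{-\mu T}$. For $s_p\le T$ we obtain, uniformly in $\tau$,
$$\mathbb E_\tau[U_0-U]=Y\int_{s_p}^T\rho e^{-\rho(T-t)}P(\theta>t)\,dt+O(e^{-\mu T}).$$
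For $s_p>T$ the left side is zero.

Substitute $\tau_l=\tau_l'/\mu$ and $t=s_p+\tau'_{p+1}/\mu$. For fixed $\tau'$ and $\mu\to\infty$, the nodes of $X$ and the other finish node are infected at times tending to zero. Hence $Y\to e^{-\rho T}R_X(T)$, where
$$R_X(T)=\mathbb E\big[(n+1-|I|)\,\mathbf 1[t_z>T]\big].$$
This expectation refers to the process started from $X$, using only the ordinary edges among the body and $z$. The set $I$ consists of the body nodes infected by time $T$.

The rescaled integrand is at most $\rho(n+3)e^{-\sum_l\tau'_l}$. Dominated convergence gives
$$\lim_{\mu\to\infty}\mu^{|X|+4}\int_{[0,T]^p}\mathbb E_\tau[U_0-U]\,d\tau=\frac{\rho e^{-2\rho T}R_X(T)}{(1+i)\,\lambda^{|X|+2}}.$$

From source $a$, we have $\lambda=\lambda_{ij}$ exactly when $\mathrm{sgn}(c_{ij})=\varepsilon(X)$. From source $b$, the two values of $\lambda$ are exchanged. Subtracting the two instances of (4) therefore produces $\varepsilon(X)$ times the left side of (3), with $d=|X|$. Thus
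$$\lim_{\mu\to\infty}\lim_{\eta\to0}\frac{\mu^4\,\Delta(T)}{\eta^{n+3}}=\rho e^{-2\rho T}\sum_{|X|=k}\varepsilon(X)e^{\ell(X)}R_X(T). \tag{5}$$

**Step 5: the limit $\kappa\to\infty$.** In the process defining $R_X$, the body infection times do not depend on $\kappa$. Given these times, $z$ is uninfected at $T$ with probability $\prod_ie^{-(\kappa+h_i)(T-t_i)^+}$.

For $|X|=k$, multiply this probability by $e^{\kappa kT}$. The product converges boundedly to $e^{-T\sum_ih_ix_i}$ if no body node outside $X$ is infected before $T$, and to zero otherwise. The first event has probability $\exp(-T\sum_{i<j}\gamma_{ij}x_j(1-x_i))$. By (2),
$$\lim_{\kappa\to\infty}e^{\kappa kT}\sum_{|X|=k}\varepsilon(X)e^{\ell(X)}R_X(T)=(n+1-k)\,e^{Tq_0}\,\Phi(T). \tag{6}$$

**Step 6: fixing the parameters.** Choose $\rho$ with $e^{-\rho T/2}<1/(4n+20)$ on $\mathcal T$. Then choose $\kappa$ large, then $\mu\ge\rho$ large, and then $\eta$ small. By (5) and (6), $\Delta$ has the sign of $\Phi$ on the finite set $\mathcal T$.

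From $a$ or $b$, we have $P(t_z>T)\le e^{-\mu T/2}+e^{-\rho T/2}<1/(2n+10)$. When $t_z\le T$, at least $n+5$ nodes are infected. So both sources have influence above $n+9/2$. Every other node reaches at most $n+4$ nodes without slow edges, and has influence at most $n+4+O(\eta)$. For small $\eta$, the leader is therefore as claimed.

Finally, replace the instant edges by edges of large finite rate, and perturb all rates to rationals. Couple the lengths as fixed standard exponentials divided by the rates. The infection times converge almost surely as these changes vanish, and almost surely none of the limits lies in $\mathcal T$. So the finitely many strict inequalities persist. ∎

**Decoding the horizon.** We next choose $\ell$ and $q$ so that the horizon singles out the sets that encode it.

**Lemma 3.** *Let $\mathrm{val}$ be a linear form with integer coefficients. Let $\mathrm{pen}$ have degree at most two and take nonnegative integer values on $\{0,1\}^n$. For an integer $d\ge1$, put $T_0=4^{d+1}$ and*
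$$\ell=-2nT_0^2\,\mathrm{val},\qquad q=n\,(\mathrm{val}^2-2T_0\,\mathrm{val}+\mathrm{pen}).$$
*Let $0\le j<2^d$ be an integer. Suppose that some $k$-set has $\mathrm{val}=j$ and $\mathrm{pen}=0$, and that all such sets have the same sign $\varepsilon$. Then $\Phi(T_0+j)$ has that sign.*

*Proof.* Put $T=T_0+j$ and $j^*=jT_0/T$, so that $0\le j-j^*=j^2/T<1/4$. Then
$$\ell-Tq=nT(j^*)^2-nT\big[(\mathrm{val}-j^*)^2+\mathrm{pen}\big].$$
The bracket is at most $1/16$ for the sets in the hypothesis, and at least $9/16$ for all others. The other terms together are at most $2^ne^{-nT/2}<1$ times one term of the first kind, in absolute value. ∎

**Theorem 4.** *For every large $N$, there is an $N$-node network with rational rates in which the lead alternates $2^{N-O(\sqrt N)}$ times between two nodes.*

*Proof.* Let $n$ be the largest even integer with $n+4\lceil\sqrt n\rceil+6\le N$. Take $k=n/2$, $d=n$, $\mathrm{pen}=0$ and
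$$\mathrm{val}(X)=x_n+\sum_{i=1}^{n-2}2^ix_i.$$
This form is injective on $k$-sets, because the cardinality determines $x_{n-1}$.

For each $Z\subseteq[n-2]$ of size $k-1$, the set $Z\cup\{n-1\}$ has an even value and sign $-1$. The set $Z\cup\{n\}$ has the next value and sign $+1$. By Lemma 3, $\Phi$ alternates in sign along
$$2\binom{n-2}{k-1}\ge\frac{2^{n-1}}{n}=2^{N-O(\sqrt N)}$$
horizons. Apply Theorem 2 and pad with isolated nodes. ∎

The pattern need not be a simple alternation.

**Theorem 5.** *Let $C$ be a Boolean circuit with $d$ inputs and $g$ binary NAND gates. There is a network with rational rates and $O(d+g)$ nodes with the following property. For every integer $0\le j<2^d$, read as a $d$-bit input, the leader at horizon $4^{d+1}+j$ is $a$ if $C(j)=1$ and $b$ otherwise.*

*Proof.* Take $k=d+g$ and $n=2k$. Use one bit for each input and each gate, with the output in position $n$. The other $k$ bits are padding, so every assignment to the inputs and gates extends to a $k$-set. Let $\mathrm{val}$ be the number written in the input bits.

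For a gate with inputs $x,y$ and output $x'$, consider
$$xy+(1-x')(3-2x-2y).$$
It equals zero if $x'=\mathrm{NAND}(x,y)$, and is a positive integer otherwise. Let $\mathrm{pen}$ be the sum of these expressions over all gates. The sets with $\mathrm{val}=j$ and $\mathrm{pen}=0$ all have $x_n=C(j)$. Apply Lemma 3 and Theorem 2. ∎

**Counting states.** Alternation gives a nearly exact bound for acyclic chains. It does not suffice for general linear models, since a model of order two can oscillate forever. For those we use a theorem of Forster (2002): a real matrix with the strict sign pattern of a Hadamard matrix of order $2^h$ has rank at least $2^{h/2}$.

**Theorem 6.** *For every large $N$:*

*(a) Some $N$-node network has two nodes such that every linear model with real eigenvalues that ranks them has order at least $2^{N-O(\sqrt N)}$.*

*(b) Some $N$-node network has two nodes such that every linear model that ranks them has order at least $2^{\Omega(N)}$.*

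*Proof.* In the network of Theorem 4, a ranking model has $2^{N-O(\sqrt N)}$ zeros. This proves (a).

For (b), write $j=j_1+2^hj_2$ with $0\le j_1,j_2<2^h$. Let $C(j)$ be the inner product modulo two of the bits of $j_1$ and $j_2$. It has a circuit of size $O(h)$, so Theorem 5 gives a network with $O(h)$ nodes. For a model of order $D$,
$$\psi(T_0+j_1+2^hj_2)=\big(x^\top e^{M(T_0+j_1)}\big)\big(e^{M2^hj_2}y\big).$$
These values form a matrix of rank at most $D$. If $\psi$ ranks $a$ and $b$, this matrix has a Hadamard sign pattern. Hence $D\ge2^{h/2}$. Take $h=\Theta(N)$ and pad with isolated nodes. ∎

**Size of the margins.** The weights $e^{\ell_j}$ already span a doubly exponential range, and the differences in influence in our examples are tiny. Small margins are unavoidable. The difference of two influence curves has total variation at most $2N$, so it alternates at most $N/\delta$ times between values $\ge\delta$ and values $\le-\delta$.

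## 4. Evaluation with equal rates

When all rates are $1$, equation (1) shows that influence has a formula with polynomially many terms. We now study the cost of evaluating it to $p$ bits, that is, to additive error $2^{-p}$. Networks come with a tree decomposition.

### 4.1. Lower bound

An instance of *binary constraint satisfaction* has variables over a finite domain, and explicitly listed relations on pairs of variables. Its treewidth is that of the graph of constrained pairs. With this parameter the problem is XALP-complete, and hence W[$t$]-hard for every $t$ (Bodlaender et al., 2022b).

**Theorem 7.** *Binary constraint satisfaction, given with a tree decomposition of width $w\ge1$, reduces in polynomial time to polynomially many evaluations of $\sigma(a;1)$ to polynomially many bits. The networks are acyclic, have all rates equal to $1$, and come with decompositions of width $O(w)$.*

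We encode the constraints as linear equations, encode their solutions as a pole of a Laplace transform, and recover that transform from values of the influence.

**From constraints to intervals.** An *interval system* has *hubs* $0,\dots,k+1$, nonnegative integer targets $r_0,\dots,r_k$, and a set of *items*. Item $g$ has hubs $u_g<v_g$ and a positive integer weight $d_g$. It *spans* $i$ if $u_g\le i<v_g$. A *solution* is a set $J$ of items with
$$\sum_{g\in J\text{ spanning }i}d_g=r_i\qquad(0\le i\le k). \tag{7}$$
The *hub graph* has the edges $\{i,i+1\}$ and $\{u_g,v_g\}$.

**Lemma 8.** *From the instance one can construct, in polynomial time, an interval system with polynomially bounded numbers that is solvable exactly when the instance is satisfiable. All its solutions have the same cardinality, and its hub graph comes with a decomposition of width $O(w)$.*

*Proof.* Let the domain be $\{0,\dots,q-1\}$, and discard unconstrained variables. Replace each constraint $R(x,x')$ by $R(x,y)$ and $x'=y$, with a fresh variable $y$. Every constraint $c$ is now a relation $R_c$ between an old variable and a fresh one. The width is at most $\max(w,2)$.

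By duplicating bags, make the decomposition a rooted tree with at most two children per node, in which each constraint has a private leaf containing its variables. Order the constraints from left to right. Give each constraint two hubs $c^-,c^+$, and number these hubs $1,\dots,k$ in that order.

We draw three types of arcs, each with a list of allowed values.

1. For an old variable with constraints $c_1,\dots,c_l$ in order, draw $c_i^+\to c_{i+1}^-$ cyclically, with list $\{0,\dots,q-1\}$.
2. For a fresh variable do the same, with list $\{0,q,\dots,(q-1)q\}$.
3. For each constraint draw $c^-\to c^+$, with list $\{x+qy:(x,y)\in R_c\}$.

Each of the hubs $1,\dots,k$ meets one arc of each type. By uniqueness of base-$q$ expansions, choices of one value per arc that conserve flow correspond exactly to satisfying assignments.

Let $B=4q^4$. For each arc of type $t$ and each value $f$ in its list, create an item with the same two ends. Its weight is $B^t+f$ if the arc points to its larger end, and $B^t-f$ otherwise. Let $r_i$ be the sum of $B^t$ over the arcs spanning $i$.

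Equation (7) is trivial for $i=0$, so the system is equivalent to its successive differences. The difference at a hub reads
$$\pm(n_1-1)B\pm(n_2-1)B^2\pm(n_3-1)B^3+(\text{outflow}-\text{inflow})=0.$$
Here $n_t\le q^2$ counts the chosen items of the incident arc of type $t$, and the flows add up the chosen values. The last term is at most $3q^4<B$ in absolute value. So the equation holds exactly when $n_1=n_2=n_3=1$ and flow is conserved. This proves the equivalence, and shows that each solution has one item per arc.

For the width, route each arc and each pair $\{i,i+1\}$, $1\le i<k$, along the tree path between the leaves of its ends. The hubs below a tree edge are consecutive. That edge is therefore crossed by at most two pairs, and by at most two arcs of each variable. A variable whose arcs cross it occurs on both sides, and so lies in both adjacent bags.

Thus $O(w)$ routes meet each tree node. Take as its new bag the ends of those routes, together with $0$ and $k+1$. The bags containing any other hub form a union of paths from its leaf, so this is a tree decomposition. ∎

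**From intervals to poles.** Let $m_i$ be the number of items spanning $i$, and put
$$D=k+1+\max_ir_i+\sum_g(d_g+1),\qquad K_i=3D-r_i-m_i\ge2D,\qquad K=\sum_{i=0}^kK_i.$$
We join the hubs by *links*, built from new nodes and edges of rate $1$.

The *backbone link* from $i$ to $i+1$ consists of $K_i$ parallel two-edge paths. Its passage time has survival function $(1+t)^{K_i}e^{-K_it}$.

The *item link* from $u_g$ to $v_g$ consists of one edge followed by $d_g+1$ parallel two-edge paths. Its survival function is
$$e^{-t}\Big(1+\int_0^t(1+y)^{d_g+1}e^{-d_gy}\,dy\Big)=C_ge^{-t}-P_g(t)e^{-(1+d_g)t}. \tag{8}$$
Here $C_g>0$, and $P_g(t)=\int_0^\infty(1+t+y)^{d_g+1}e^{-d_gy}\,dy$ is a polynomial of degree $d_g+1$ with positive coefficients.

The resulting network is acyclic and has polynomial size. The links are series-parallel, so the width remains $O(w)$. The source is hub $0$.

**Lemma 9.** *The Laplace transform of $T\mapsto P(t_{k+1}>T)$ has a pole of order at least $K$ at $-3D$ if and only if the interval system is solvable.*

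*Proof.* Given the infection times of the hubs $u<v$, hub $v$ has survival function
$$F_v(t)=\prod_{\text{links }e=(u,v)}S_e\big((t-t_u)^+\big),$$
where $S_e$ is the survival function of link $e$.

Split the event $t_{k+1}>T$ according to the chronological list $0,h_1,\dots,h_l$ of hubs infected by time $T$. The probability of one list is the integral, over $0<t_{h_1}<\dots<t_{h_l}<T$, of
$$\prod_{j=1}^l\big(-F'_{h_j}(t_{h_j})\big)\prod_{v\text{ not listed}}F_v(T).$$

Let $\tau_0,\dots,\tau_l$ be the successive time gaps, which sum to $T$, and let $X_j=\{0,h_1,\dots,h_j\}$. The argument of $S_e$ is the sum of the $\tau_j$ for which $e$ leaves $X_j$. A link that leaves no $X_j$ contributes the factor $1$.

Expand each remaining item link by (8), and let $J$ be the set of items for which the second term is chosen. Each resulting term is a polynomial in $\tau$ times $\exp(-\sum_j\lambda_j\tau_j)$. The rate $\lambda_j$ is a sum over the links leaving $X_j$. Backbone link $i$ adds $K_i$, and item $g$ adds $1+d_g\mathbf 1[g\in J]$. A monomial $\prod_j\tau_j^{\nu_j}$ contributes
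$$\prod_j\frac{\nu_j!}{(s+\lambda_j)^{\nu_j+1}} \tag{9}$$
to the transform. Call $X_j$ *resonant* if $\lambda_j=3D$.

If $X_j$ is not a prefix $\{0,\dots,i\}$, at least two backbone links leave it. Then $\lambda_j\ge4D$, so $X_j$ is not resonant. Only backbone link $i$ leaves the prefix $\{0,\dots,i\}$. Hence the order of the pole of (9) at $-3D$ is at most
$$\sum_{\text{resonant prefixes }i}K_i+\sum_g(d_g+1)+k+1.$$
Unless all $k+1$ prefixes occur and are resonant, this is at most $K-2D+D<K$.

They all occur and are resonant exactly when the list is $0,1,\dots,k$ and $J$ satisfies (7). Consider such a term. Each negated derivative multiplies the top-degree part of its factor by a positive decay rate. The top-degree part of the whole polynomial is therefore $(-1)^{|J|}$ times a nonzero polynomial with nonnegative coefficients, of degree at least $K$.

By (9), the term has a pole of order at least $K$ at $-3D$, with leading coefficient of sign $(-1)^{|J|}$. All solutions have the same cardinality, so the poles of highest order cannot cancel. ∎

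**Recovering the transform.** It remains to use values at the single horizon $T=1$.

**Lemma 10.** *Consider a network with unit rates, a source $a$ and a node $v$. The Laplace transform of $F(t)=P(t_v\le t)$ can be computed exactly in polynomial time from polynomially many evaluations of $\sigma(a;1)$ to polynomially many bits. The evaluations are made in copies of the network with a unit-rate path appended to $v$.*

*Proof.* Let $L=N(|E|+1)$. By (1), the transform is a proper rational function over a known denominator of degree $L$. Its expansion at infinity is $\sum_iF^{(i)}(0)s^{-i-1}$. It therefore suffices to find $F^{(i)}(0)$ for $i<L$, or equivalently the same derivatives of $\varphi(t)=e^tF(t)$.

The matrix $Q+I$ has integer entries and absolute row sums at most $R=2|E|+1$. So $\varphi^{(i)}(0)$ is an integer of absolute value at most $R^i$.

Lengthening the appended path from $j$ to $j+1$ new nodes increases $\sigma(a;1)$ by
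$$\frac1{e\,j!}\int_0^1\varphi(t)(1-t)^j\,dt.$$
For any polynomially bounded $M$, binomial expansion then gives the moments $\int_0^1\varphi(t)t^j\,dt$, $j<M$, to polynomially many bits.

For $M\ge2R$, the Taylor polynomial of $\varphi$ of degree $M-1$ has error at most $2R^M/M!$ on $[0,1]$. Its coefficients are obtained from its moments by the inverse of the $M\times M$ Hilbert matrix, whose entries are integers of size $2^{O(M)}$ (Choi, 1983). We thus recover each coefficient $\varphi^{(i)}(0)/i!$ to within $2^{O(M)}R^M/M!$.

Take $M$ to be a sufficiently large constant times $R+L^2$. The error is then below $1/(2\,L!)$, and rounding gives the required integers. ∎

*Proof of Theorem 7.* Build the network from the system of Lemma 8, and apply Lemma 10 to hub $k+1$. Subtract the resulting transform from $1/s$ and test the pole in Lemma 9. Appending a path preserves acyclicity and the width bound. ∎

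**Corollary 11.** *Consider evaluating $\sigma(a;1)$ to $p$ bits in acyclic unit-rate networks of width $w$. Let $f$ be any computable function.*

*(a) An algorithm with running time $f(w)(N+p)^{O(1)}$ would imply $\mathrm{FPT}=\mathrm W[t]$ for every $t$.*

*(b) An algorithm with running time $f(w)(N+p)^{o(w)}$ would decide $k$-Clique on $n$ vertices in time $f'(k)\,n^{o(k)}$, for a computable $f'$.*

*The same statements, with $p$ omitted, hold for finding a most influential single node at $T=1$ in acyclic networks with two distinct rational rates. In that case $N$ denotes the input length.*

*Proof.* Both parts follow from Theorem 7, since $k$-Clique is a binary constraint problem on $k$ variables.

For the last statement, attach $2N$ unit-rate leaves to $a$. This raises its influence by $2N(1-1/e)$ and makes it the leader. Add a disjoint star with $6N$ leaves and common rate $x\in(0,1)$. Its center has influence $1+6N(1-e^{-x})$, whose range contains the influence of $a$. A most influential node is either $a$ or this center. Bisection on $x$ now gives $p$ bits of $\sigma(a;1)$ in $O(p+\log N)$ calls. ∎

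### 4.2. Upper bound

An exponent linear in $w$ is achievable. The method is repeated integration along the decomposition, as used by Ando (2019) for longest paths.

**Theorem 12.** *In a directed unit-rate network with a decomposition of width $w\ge1$, $\sigma(A;1)$ can be computed to $p$ bits in time $(N+p)^{O(w)}$.*

*Proof.* Set $t_v=0$ on $A$, and $t_v=1$ for the nodes that are uninfected at time $1$. If $I$ is the set of remaining nodes, their infection times have density
$$\prod_{v\in I}\#\{u:(u,v)\in E,\ t_u<t_v\}\prod_{(u,v)\in E}e^{-(t_v-t_u)^+}.$$
For $y\notin A$, the probability $P(t_y\le1)$ is the sum of its integrals over all $I\ni y$. Replace each exponential by its Taylor polynomial of degree $r$, where $(r+1)!\ge|E|$. This changes the sum by at most $2^{N+1}N^N|E|/(r+1)!$, so a polynomially bounded $r$ suffices.

Expand the first product as a choice of one parent for each node of $I$. Process the decomposition from the leaves, handling each edge in one bag. A table entry specifies which nodes of the bag lie in $I$, their order in time, and which of them already have a parent. It stores a polynomial in at most $w+1$ variables, of degree at most $r|E|+N$.

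At a join, multiply entries that agree on membership and order and that assign parents to disjoint sets. When a node of $I$ leaves the bag, require it to have a parent, and integrate its variable between its neighbors in the order, using $0$ and $1$ at the ends. Both operations produce polynomials.

All coefficients have polynomial bit length, with denominators dividing $(r!)^{|E|}((r|E|+N)!)^N$. Each table has at most $4^{w+1}(w+1)!$ entries, which gives the stated time. ∎

## 5. Conclusions

The largest possible number of changes of the best single source in an $N$-node network is $2^{N-o(N)}$. The same quantity gives the worst-case number of states that acyclic Markov chains need in order to rank two sources at all horizons. In this sense the chains used by InfluMax have the optimal exponential growth rate. With equal rates the number of lead changes is polynomial. Even then, high-precision evaluation is not fixed-parameter tractable in the treewidth unless the W-hierarchy collapses to FPT.

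Our examples with many lead changes are directed and use rates with very long binary expansions. We do not know whether exponentially many lead changes can occur with symmetric rates, or with rates of polynomial bit length.
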